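# A Short Proof of the Optimal Crawling Rule under Noisy Change-Indicating Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A web crawler with limited bandwidth must decide when to re-fetch each cached page, possibly with the help of unreliable signals that a page has changed. For Poisson changes and signals, Busa-Fekete et al. [3] characterized the optimal policy: a page is crawled when an explicit *crawl value* reaches a level common to all pages. We give a short proof of this theorem. It rests on writing the crawl value as the expected area between the freshness curve of a page and a horizontal line. This representation yields (i) an upper bound for every policy; (ii) a unique threshold vector attaining the bound; and (iii) the closed forms, from a single integral. The proof needs no exchange argument, no differentiation and no induction.

## 1 Introduction

A search engine answers requests from cached copies of web pages, and these copies go stale as the pages change. Crawling a page refreshes its copy but consumes bandwidth. The scheduling problem is to serve as many requests as possible from fresh copies within a given budget.

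For Poisson changes and requests, Cho and Garcia-Molina [4] expressed the best crawl rates through a convex program, and Azar et al. [2] gave an efficient algorithm for it. Kolobov et al. [7] added exact change notifications. Busa-Fekete et al. [3] allowed these *change-indicating (CI) signals* to miss changes and to raise false alarms. Their main result [3, Theorem 1] describes the optimal crawl thresholds through two explicit functions, the crawl value $V$ and the crawl frequency $f$.

The only earlier proof of that theorem we know is the original one, which has five stages. An exchange argument restricts attention to threshold policies. The problem is then reparametrized by frequencies, and the Karush–Kuhn–Tucker conditions are applied. The resulting derivative $V$ is evaluated by differentiating a random crawl time and using the inverse function rule. The mean crawl interval is obtained by induction from an integral recursion. Finally, a candidate formula for the cumulative freshness is verified by differentiation.

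Threshold rules have also been established in neighbouring models. Sun and Cyr [11] treat one source whose penalty is a monotone function of age, using Dinkelbach's method and strong duality. Niño-Mora [9] gives a verification framework for restless bandits, which reaches discrete-time average rewards through a vanishing-discount limit. We need neither approach.

The ideas we do use are classical. Stopping an integral when its integrand changes sign is the monotone case of optimal stopping [5], which Aven and Bergman [1] applied to replacement problems. Their method is the closest to ours. Certifying a constrained optimum by a multiplier, without derivatives, is due to Everett [6]. Bounding a quantity by a constant plus a sum of positive parts is the device of Lai and Robbins [8] for expected maxima. The model, the effective elapsed time and the formulas all come from [3]. Our contributions are the following:

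1. We identify $V$ as an expected area. A pathwise comparison of areas then replaces the first three stages above, and also gives existence and uniqueness of the optimal thresholds.
2. We obtain both closed forms from one integral, which replaces the last two stages.

Section 2 fixes the model, Section 3 states the results, and Section 4 concludes. The proofs are in Appendix A and use no result of [3].

## 2 Setup

**Crawling model.** There are $m$ pages. Page $i$ is requested at rate $\mu_i>0$ and changes at rate $\Delta_i>0$, according to independent Poisson processes. Its normalized importance is $\tilde\mu_i=\mu_i/\sum_j\mu_j$.

**CI signals.** Each change of page $i$ independently emits a signal with probability $\lambda_i$. False signals form a further independent Poisson process of rate $\nu_i$. Signals and unsignalled changes are therefore independent Poisson processes with respective rates
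$$\gamma_i=\lambda_i\Delta_i+\nu_i,\qquad \alpha_i=(1-\lambda_i)\Delta_i .$$

Suppose that at time $t$ the last crawl of page $i$ lies $\tau$ time units in the past, and that $n$ signals have arrived after it. The copy is fresh if no unsignalled change occurred and all $n$ signals were false. This has probability $e^{-\alpha_i\tau}(\nu_i/\gamma_i)^n=e^{-\alpha_i\tau_i^{\rm eff}(t)}$, where
$$\tau_i^{\rm eff}(t)=\tau+\beta_i n,\qquad \beta_i=-\frac{\log(\nu_i/\gamma_i)}{\alpha_i}.$$

The theorem is stated in terms of this *effective elapsed time*, whose definition requires $\alpha_i>0$. We take $0\le\beta_i<\infty$, with $\beta_i=0$ for a page without signals. The limit $\beta_i=\infty$, where the statement needs an adjustment, is treated in Section 3.1.

**Policies.** A policy is a finite or infinite sequence of crawls $(t_j,i_j)$ with $t_1\le t_2\le\cdots$. It may use all past observations and independent randomization. That is, $t_j$ is a stopping time and the page $i_j$ is known at time $t_j$. All copies start fresh, which we record as $m$ crawls at time $0$.

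Let $M(T)$ be the number of crawls in $[0,T]$. Given a bandwidth $R>0$, a policy is *feasible* if
$$\limsup_{T\to\infty}M(T)/T\le R\quad\text{almost surely}.$$
These are the *continuous* policies of [3]. For $\boldsymbol\iota\in(0,\infty]^m$, the *threshold policy* $\pi(\boldsymbol\iota)$ crawls page $i$ as soon as $\tau_i^{\rm eff}\ge\iota_i$.

**Objective.** As in [3], we maximize the long-run weighted freshness
$$O(\pi)=\sum_{i=1}^m\liminf_{T\to\infty}\frac{\tilde\mu_i}{T}\,\mathbb E\int_0^T e^{-\alpha_i\tau_i^{\rm eff}(t)}\,dt. \tag{1}$$

We rely on two textbook facts, both of which are also implicit in the original proof.

- **Strong Markov property.** After a stopping time, on the event that it is finite, the signals again form independent Poisson processes with the same rates, independently of the past.
- **Renewal–reward theorem** [10, Sections 3.3 and 3.6]. Suppose reward accrues at a bounded rate over consecutive cycles whose (length, reward) pairs are i.i.d. copies of $(L,W)$, with $0<\mathbb EL<\infty$. Then the number of cycles per unit time tends to $1/\mathbb EL$, and the reward per unit time tends to $\mathbb EW/\mathbb EL$. Both limits hold almost surely and in expectation.

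## 3 Continuous policies

Consider one page, drop its index, and suppose it is never crawled after time $0$. If $N_t$ counts its signals in $(0,t]$, its effective elapsed time is
$$X_t=t+\beta N_t .$$
For $\iota\in[0,\infty]$, let $L_\iota=\inf\{t\ge 0:X_t\ge\iota\}$, so that $L_\iota\le\iota$. Since $X$ is increasing and right-continuous,
$$t<L_\iota\iff X_t<\iota. \tag{2}$$

With the conventions $e^{-\infty}=1/\infty=0$, define
$$V(\iota)=\tilde\mu\,\mathbb E\int_0^\infty\big(e^{-\alpha X_t}-e^{-\alpha\iota}\big)_+\,dt,\qquad f(\iota)=\frac1{\mathbb EL_\iota}. \tag{3}$$
Thus $V(\iota)/\tilde\mu$ is the expected area below the freshness curve and above the level $e^{-\alpha\iota}$. Theorem 1 will show that these are the functions of [3]. We write $V_i,f_i$ for those of page $i$.

The first lemma says that, measured from this level, no crawl can earn more than this area.

**Lemma 1.** *Let $\boldsymbol\iota\in(0,\infty]^m$ and $\Lambda\ge\max_iV_i(\iota_i)$. Every feasible policy $\pi$ satisfies*
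$$O(\pi)\le\sum_{i=1}^m\tilde\mu_ie^{-\alpha_i\iota_i}+\Lambda R .$$

The second says that exactly one threshold earns the whole area.

**Lemma 2.** *A page with threshold $\kappa\in(0,\infty]$ has long-run crawl frequency $f(\kappa)$, almost surely and in expectation. For every $\iota\in(0,\infty]$, its term $o(\kappa)$ in (1) satisfies*
$$o(\kappa)\le\tilde\mu e^{-\alpha\iota}+V(\iota)f(\kappa),$$
*with equality if and only if $\kappa=\iota$.*

Choosing thresholds that make the two bounds agree gives the main theorem. Write
$$\mathcal R^k(x)=1-e^{-x}\sum_{j=0}^k\frac{x^j}{j!}.$$

**Theorem 1** (Busa-Fekete et al. [3], with uniqueness added). *There is exactly one $\boldsymbol\iota^\star\in(0,\infty]^m$ such that $\pi(\boldsymbol\iota^\star)$ is feasible and maximizes (1) over all feasible policies. For some $\Lambda>0$ it satisfies*
$$\begin{gathered}\forall i:\quad V_i(\iota_i^\star)=\Lambda\quad\text{or}\quad\big(V_i(\iota_i^\star)<\Lambda\text{ and }\iota_i^\star=\infty\big),\\ \sum_{i=1}^mf_i(\iota_i^\star)=R.\end{gathered} \tag{4}$$
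*For $\gamma>0$ and $0<\iota<\infty$,*
$$V(\iota)=\tilde\mu\sum_{k=0}^{\lfloor\iota/\beta\rfloor}\left(\frac{\nu^k}{(\Delta+\nu)^{k+1}}\mathcal R^k\big((\alpha+\gamma)(\iota-k\beta)\big)-\frac{e^{-\alpha\iota}}{\gamma}\mathcal R^k\big(\gamma(\iota-k\beta)\big)\right), \tag{5}$$
$$f(\iota)=\left(\sum_{k=0}^{\lfloor\iota/\beta\rfloor}\frac1\gamma\,\mathcal R^k\big(\gamma(\iota-k\beta)\big)\right)^{-1}. \tag{6}$$

For $\beta=0$ the sums run over all $k\ge0$. The summation limit printed as $\lfloor t/\beta\rfloor$ in [3] should read $\lfloor\iota/\beta\rfloor$.

The system (4) has a solution because of the following properties, which can be read off from (3). They include the monotonicity behind the line search of [3].

**Lemma 3.** *The function $V$ is finite, continuous and strictly increasing on $[0,\infty]$, with $V(0)=0$. The function $f$ is continuous and nonincreasing on $(0,\infty]$, with $f(\iota)\ge1/\iota$ and $f(\infty)=0$.*

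### 3.1 Special cases of the crawl value

**No signals.** If $\gamma=0$, then $X_t=t$, and (3) gives $f(\iota)=1/\iota$ and $V(\iota)=\frac{\tilde\mu}{\Delta}\mathcal R^1(\Delta\iota)$. Theorem 1 covers such pages, with these expressions in place of (5) and (6).

**No false positives.** If $\nu=0<\gamma$, then $\beta=\infty$, and (4) may have no solution. For example, take $m=1$ and $R<\gamma$. Every finite threshold has frequency above $\gamma$. An infinite threshold has frequency $\gamma$ or $0$, depending on whether a signal triggers it. No threshold has frequency $R$.

To cover this limit, let an infinite threshold on such a page come with a *delay* $d\in[0,\infty]$. The page is crawled $d$ time units after the first signal since its last crawl, and $f(\infty)$ is read as $(1/\gamma+d)^{-1}$. Theorem 1 then holds for a suitable choice of delays, with only the $k=0$ terms in (5) and (6). Appendix A.1 gives the details.

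## 4 Conclusions and future work

Once the crawl value is written as an area, the theorem of [3] follows from the fact that the integral of a decreasing function is largest when it stops at the sign change. Lemma 1 also applies to the discrete policies of [3], which crawl at times $j/R$, since they are feasible. It therefore gives an explicit benchmark for the greedy algorithm proposed there. We leave open how close that algorithm comes to the benchmark.

## A Proofs

**Proof of Lemma 1.** Suppose the $j$-th crawl fetches page $i$. Let $X^j_s$ be the effective elapsed time this page would have at time $t_j+s$ if it were never crawled again, and put
$$Z_j=\tilde\mu_i\int_0^\infty\big(e^{-\alpha_iX^j_s}-e^{-\alpha_i\iota_i}\big)_+\,ds .$$
Set $Z_j=0$ if there is no $j$-th crawl. When there is one, the strong Markov property shows that $Z_j$ has conditional mean $V_{i_j}(\iota_{i_j})$ given the past at $t_j$. Hence $\mathbb EZ_j\le\Lambda$.

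Now consider
$$S_T=\sum_{i=1}^m\tilde\mu_i\int_0^T\big(e^{-\alpha_i\tau_i^{\rm eff}(t)}-e^{-\alpha_i\iota_i}\big)\,dt .$$
Cut the $i$-th integral at the crawls of page $i$. The piece that starts at crawl $j$ contributes at most $Z_j$, so $S_T\le\sum_{j\le M(T)}Z_j$. Also $S_T\le T$ and $Z_j\ge0$. For any $r>R$ it follows that
$$S_T\le\sum_{j\le rT}Z_j+T\,\mathbb I\{M(T)>rT\},$$
and so
$$\frac{\mathbb ES_T}{T}\le\Lambda r+\mathbb P\big(M(T)>rT\big).$$
The last probability tends to $0$ by feasibility. A sum of lower limits is at most the lower limit of the sum, so $O(\pi)-\sum_i\tilde\mu_ie^{-\alpha_i\iota_i}\le\Lambda r$. Let $r\downarrow R$. ∎

**Proof of Lemma 2.** If $\kappa=\infty$, the page is never crawled again and $o(\kappa)=f(\kappa)=0$. The claim then reads $0\le\tilde\mu e^{-\alpha\iota}$, with equality exactly when $\iota=\infty$.

Let $\kappa<\infty$. By the strong Markov property, the crawls divide time into i.i.d. cycles with length distributed as $L_\kappa\in(0,\kappa]$. The renewal–reward theorem gives the frequency $f(\kappa)$, and also
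$$o(\kappa)-\tilde\mu e^{-\alpha\iota}=f(\kappa)\,\tilde\mu\,\mathbb E\int_0^{L_\kappa}\big(e^{-\alpha X_t}-e^{-\alpha\iota}\big)\,dt. \tag{7}$$
The integrand is positive for $t<L_\iota$ and negative for $t>L_\iota$. The right side is therefore at most $f(\kappa)V(\iota)$, with equality if and only if $L_\kappa=L_\iota$ almost surely.

This holds if $\kappa=\iota$. Otherwise, with positive probability no signal arrives by time $s=\min\{\kappa,\iota\}$. On that event $X_s=s$, so by (2) exactly one of $L_\kappa$ and $L_\iota$ exceeds $s$. ∎

**Proof of Lemma 3.** The integrand in (3) is continuous in $\iota\in[0,\infty]$, vanishes at $\iota=0$, and is at most $e^{-\alpha t}$. So $V$ is finite, $V(0)=0$, and $V$ is continuous by dominated convergence. Raising $\iota$ to $\iota'>\iota$ never lowers the integrand, and it strictly raises it on the nonempty interval $[0,L_{\iota'})$. So $V$ is strictly increasing.

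Since $X_{t+h}\ge X_t+h$, we have $0\le L_{\iota+h}-L_\iota\le h$ for finite $\iota,h\ge0$. Moreover $L_0=0$, and $L_\iota\uparrow\infty$ as $\iota\uparrow\infty$ because every $X_t$ is finite. Taking expectations gives the claims about $f$. ∎

**Proof of Theorem 1.**

*Choosing $\Lambda$.* For $\Lambda>0$, put
$$\iota_i(\Lambda)=V_i^{-1}\big(\min\{\Lambda,V_i(\infty)\}\big).$$
By Lemma 3, the total frequency $\sum_if_i(\iota_i(\Lambda))$ is continuous in $\Lambda$, tends to $\infty$ as $\Lambda\downarrow0$, and vanishes for large $\Lambda$. Fix a $\Lambda$ at which it equals $R$, and set $\iota_i^\star=\iota_i(\Lambda)$. Then (4) holds, and $\pi(\boldsymbol\iota^\star)$ is feasible by Lemma 2.

*Optimality and uniqueness.* By Lemma 1, no feasible policy has value above
$$B=\sum_i\tilde\mu_ie^{-\alpha_i\iota_i^\star}+\Lambda R .$$
If a threshold policy $\pi(\boldsymbol\kappa)$ is feasible, Lemma 2 gives $\sum_if_i(\kappa_i)\le R$ and
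$$O(\pi(\boldsymbol\kappa))\le\sum_i\Big(\tilde\mu_ie^{-\alpha_i\iota_i^\star}+V_i(\iota_i^\star)f_i(\kappa_i)\Big)\le B .$$
For $\boldsymbol\kappa\ne\boldsymbol\iota^\star$ the first inequality is strict. For $\boldsymbol\kappa=\boldsymbol\iota^\star$ both are equalities, the second by (4) and $f_i(\infty)=0$. Thus $\pi(\boldsymbol\iota^\star)$ is optimal among all feasible policies, and no other threshold policy is.

*Computing $V$ and $f$.* Taylor's formula with integral remainder gives $\mathcal R^k(x)=\int_0^xe^{-u}u^k/k!\,du$. The event $N_t=k$ has probability $e^{-\gamma t}(\gamma t)^k/k!$. On this event, (2) says that $t<L_\iota$ exactly when $t<\iota-k\beta$. By Tonelli's theorem, for $a\ge0$,
$$\begin{aligned}I_a:=\mathbb E\int_0^{L_\iota}e^{-aX_t}\,dt&=\sum_{k=0}^{\lfloor\iota/\beta\rfloor}\int_0^{\iota-k\beta}e^{-a(t+k\beta)}\,e^{-\gamma t}\frac{(\gamma t)^k}{k!}\,dt\\&=\sum_{k=0}^{\lfloor\iota/\beta\rfloor}\frac{(\gamma e^{-a\beta})^k}{(a+\gamma)^{k+1}}\,\mathcal R^k\big((a+\gamma)(\iota-k\beta)\big).\end{aligned}$$
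By (2) and (3), $f(\iota)=1/I_0$ and $V(\iota)=\tilde\mu(I_\alpha-e^{-\alpha\iota}I_0)$. Since $\gamma e^{-\alpha\beta}=\nu$ and $\alpha+\gamma=\Delta+\nu$, these are (6) and (5). ∎

### A.1 Signals without false positives

This part is needed only for the extension in Section 3.1. Let $\beta=\infty$, with the convention $0\cdot\infty=0$. Then $X_t=t$ before the first signal and $X_t=\infty$ from then on, so $L_\infty$ is the time of that signal. Lemma 1, the properties of $V$ and the computation of $I_a$ are unchanged. The function $f$ is still continuous on $(0,\infty)$, but now tends to $\gamma$ at infinity. Two steps need an addition.

First, Lemma 2 has the new case of $\kappa=\infty$ with a finite delay $d$. Identity (7) holds with $L_\infty+d$ in place of $L_\kappa$. If $\iota=\infty$, the integrand vanishes after $L_\infty$, which gives equality. If $\iota<\infty$, the integrand is negative after $L_\iota$, and $L_\iota<L_\infty$ with positive probability, which gives strict inequality. The cases $\kappa<\infty$ and $d=\infty$ are handled as before.

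Second, when choosing $\Lambda$, give such a page the delay $\infty$ if $\Lambda>V_i(\infty)$, and leave its delay free if $\Lambda=V_i(\infty)$. The total frequency is continuous in $\Lambda$ except at these finitely many values $V_i(\infty)$, where the frequency of page $i$ drops from $\gamma$ to $0$. As its delay ranges over $[0,\infty]$, its frequency takes every value in $[0,\gamma]$, so every jump is filled. Some choice of $\Lambda$ and delays therefore has total frequency $R$. Every page with positive frequency still has $V_i(\iota_i^\star)=\Lambda$, so the argument for optimality and for uniqueness of the thresholds applies unchanged. ∎
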